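# The Worst-Case Cost of Dominant Strategies with I.I.D. Values: the Tight Order for Every Market Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller has $m\ge2$ items and $n\ge2$ additive buyers. All $nm$ values are drawn independently from one bounded distribution $F$. Zuo [2017] studied when the optimal Bayesian revenue $\mathrm{BRev}$ equals the optimal dominant-strategy revenue $\mathrm{DRev}$. We determine, up to absolute constant factors, how large the relative gap $\mathrm{BRev}/\mathrm{DRev}-1$ can be. The worst case is taken over $F$, which may depend on $n$ and $m$.

Our main tool is a family of virtual values that depend on the other buyers' bids. They bound $\mathrm{DRev}$ from above by a quantity strictly below $\mathrm{BRev}$. We obtain the following results.

1. For all $n,m\ge2$, the worst-case gap is $\Theta(\min\{1,\sqrt{m/n}\})$. The upper bound follows from earlier work, and we prove the matching lower bound.
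2. In particular, adding items never closes the worst-case gap. With two buyers it stays above $1\%$ as $m\to\infty$, already for three-point distributions.
3. For regular distributions, with an atom allowed at the top value, the worst-case gap in a growing market vanishes if and only if $\max\{n/m,m/n\}\to\infty$. It still has order $\sqrt{m/n}$ when $n\ge10^4m$.
4. Even the optimal dominant-strategy auction can need $\Omega(\min\{n,\sqrt{nm}\})$ extra buyers to match the Bayesian revenue.

## 1 Introduction

For one item and independent buyers, dominant strategies cost the seller nothing [Myerson, 1981]. For several items with independent values, they cost at most a constant factor [Yao, 2015; Cai et al., 2016]. Yao [2016] found a gap of $2\%$ with two buyers, two items and i.i.d. binary values. Zuo [2017] characterized the absence of a gap by the existence of optimal virtual values that ignore the other buyers.

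More is known for particular distributions. Liu et al. [2026] solve the dominant-strategy problem for i.i.d. binary values. Yin [2026] determines the order of the gap for uniform values, and his bounds imply that the relative gap vanishes whenever $n+m\to\infty$. The law of large numbers also suggests that the gap should disappear with many items. We show that this fails in the worst case, and we find the correct order for every market size.

All our lower bounds use one idea. To gain from linking the sales of two items, the seller needs room to change a buyer's allocation of both. We choose $F$ so that the rivals leave such room on an item only with a small probability $\varepsilon$. Bayesian constraints see the average room on each item, so the gain is linear in $\varepsilon$. Dominant-strategy constraints see the realized room, so the gain is of higher order in $\varepsilon$.

The virtual values that prove this are the buyer-dependent dual solutions of Zuo [2017], built as flows in the manner of Cai et al. [2016]. We use only weak duality. Choosing the incentive constraints according to the rivals' bids goes back to Yao [2016].

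The fourth result concerns competition complexity [Eden et al., 2017]. For regular items, VCG with $9\sqrt{nm}$ extra buyers earns at least $\mathrm{BRev}$ [Beyhaghi and Weinberg, 2019]. This order is necessary for VCG when $n\ge m$ [Derakhshan et al., 2024]. We show that for $n\ge10^4m$ it is necessary for every dominant-strategy auction, even one tailored to $F$.

**Roadmap.** Section 2 fixes notation, and Section 3 introduces the virtual values. Section 4 states the main theorems and reduces them to three constructions, given in Sections 5–7. Section 8 contains the deferred proofs.

## 2 Notations

Subscripts index buyers and superscripts index items. The values $v_i^j$ are i.i.d. from a distribution $F$ on $[0,\infty)$ with bounded support and positive mean. We write $t^+=\max\{t,0\}$.

### 2.1 Direct Auctions

An auction maps reports to allocations $x_i\in[0,1]^m$ with $\sum_ix_i^j\le1$ and to payments $p_i$. Buyer $i$ has utility $u_i=v_i\cdot x_i-p_i$.

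A single-buyer mechanism is *truthful* if, for all types $v,v'$,
$$u(v)\ge0\qquad\text{and}\qquad u(v)\ge u(v')+(v-v')\cdot x(v').\tag{1}$$

A *dominant-strategy implementation* is truthful for each buyer $i$ and each fixed $v_{-i}$. A *Bayesian implementation* is truthful for each buyer after averaging over $v_{-i}$. Their revenue suprema are $\mathrm{DRev}$ and $\mathrm{BRev}$.

We use the following theorem of Border [1991]. Suppose that $n$ buyers have i.i.d. types, and let $\pi$ be a function of one buyer's type with values in $[0,1]$. One item can be allocated with interim winning probabilities $\pi$ if and only if
$$n\,\mathbb E[\pi\mathbf 1\{\pi\ge c\}]\le1-\Pr[\pi<c]^n\quad\text{for all }c\ge0.\tag{2}$$

### 2.2 Separate Selling

Write $v_i^j=V(s_i^j)$, where the *quantiles* $s_i^j$ are independent and uniform on $(0,1)$, and
$$V(s)=\sup\{t:\Pr[v\ge t]\ge s\}.$$
The function $V$ is nonincreasing and left-continuous.

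The revenue curve is $R(s)=sV(s)$, with $R(0)=0$. We call $F$ *regular* if $R$ is concave on $[0,1]$. This permits an atom at the top value.

Let $\psi$ be the positive part of the derivative of the least concave majorant of $R$. It is nonincreasing, and $R(s)\le\int_0^s\psi$. By Myerson [1981], selling each item optimally on its own earns
$$\mathrm{SRev}=m\,\mathbb E\,\psi\big(\min_is_i^1\big)\le\mathrm{DRev}\le\mathrm{BRev}.$$

## 3 Duality and Virtual Values

**Definition 3.1.** A vector $\Phi=(\Phi^1,\dots,\Phi^m)$, depending on one buyer's quantiles, is a *virtual value* if $\mathbb E\,p\le\mathbb E[\Phi\cdot x]$ for every truthful single-buyer mechanism. Equivalently, $\mathbb E\,u\ge\mathbb E[(v-\Phi)\cdot x]$.

**Lemma 3.2 (Weak Duality).** Suppose that $\Phi_i(\,\cdot\,;v_{-i})$ is a virtual value for every $i$ and $v_{-i}$. Then
$$\mathrm{DRev}\le\sum_j\mathbb E\max_i(\Phi_i^j)^+.$$
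If no $\Phi_i$ depends on $v_{-i}$, the same quantity bounds $\mathrm{BRev}$.

*Proof.* Apply the definition for each fixed $v_{-i}$ in the first case, and to the interim mechanisms in the second. Sum over the buyers and use $\sum_ix_i^j\le1$. ∎

For $J\subseteq[m]$, a buyer's *favorite in $J$* is her item of smallest quantile in $J$.

**Lemma 3.3 (Favorite Virtual Values).** Fix $J\subseteq[m]$. Let $\Phi^j=\psi(s^j)$ if $j$ is the favorite in $J$, and $\Phi^j=v^j$ otherwise. Then $\Phi$ is a virtual value.

The case $J=[m]$ is the familiar favorite-item bound [Cai et al., 2016; Eden et al., 2017]. We will let $J$ depend on the rivals' bids. The proof is in Section 8.

## 4 Characterization

Define
$$G(n,m)=\sup_F\frac{\mathrm{BRev}}{\mathrm{DRev}}-1,$$
and let $G_{\rm reg}(n,m)$ be the same supremum over regular $F$. We have not optimized the constants below.

**Theorem 4.1.** For all $n,m\ge2$,
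$$10^{-8}\min\{1,\sqrt{m/n}\}\le G(n,m)\le8\min\{1,\sqrt{m/n}\}.$$
Moreover, $\liminf_{m\to\infty}G(2,m)>0.013$.

**Theorem 4.2.** If $m\ge2$ and $n\ge10^4m$, then
$$10^{-6}\sqrt{m/n}\le G_{\rm reg}(n,m)\le2\sqrt{m/n}.$$
Along any sequence with $n,m\ge2$ and $n+m\to\infty$, we have $G_{\rm reg}(n,m)\to0$ if and only if $\max\{n/m,m/n\}\to\infty$.

**Corollary 4.3.** For all $n,m\ge2$ there is an $F$ with the following property. If a dominant-strategy auction with $n+k$ buyers earns at least the optimal Bayesian revenue from $n$ buyers, then
$$k\ge10^{-8}\min\{n,\sqrt{nm}\}.$$
If $n\ge10^4m$, then $F$ can be chosen regular.

The upper bounds come from the next lemma.

**Lemma 4.4 (Upper Bounds).**

- (a) $\mathrm{BRev}\le9\,\mathrm{DRev}$.
- (b) $\mathrm{BRev}\le(1+2\sqrt{m/n})\,\mathrm{SRev}$.
- (c) If $F$ is regular, $m>n$ and $\eta=4/\ln(m/n)<1/27$, then $\mathrm{BRev}\le\dfrac{1+2\eta}{1-3\eta^{1/3}}\,\mathrm{DRev}$.

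Part (a) is Theorem 4 of Yao [2015], which holds whenever all $nm$ values are independent. Part (b) is a form of the quantile argument of Beyhaghi and Weinberg [2019]. Part (c) uses second-price auctions with an entry fee, as do Yao [2015] and Feldman et al. [2018]. We prove (b) and (c) in Section 8.

*Proof of Theorems 4.1 and 4.2.* All upper bounds, and the "if" direction of Theorem 4.2, follow from Lemma 4.4.

For $n\ge10^4m$, Proposition 6.1 gives both lower bounds. For $n<10^4m$, apply Proposition 5.1 and note that $\min\{1,m/n\}\ge10^{-2}\min\{1,\sqrt{m/n}\}$. The two-buyer statement is Proposition 5.3.

Finally, suppose that $n+m\to\infty$ but $\max\{n/m,m/n\}\not\to\infty$. Along a subsequence, $n\to\infty$ and $m/n$ has a positive finite limit. Proposition 7.1 then applies. ∎

*Proof of Corollary 4.3.* Take a dominant-strategy auction for $n+k$ buyers. Keep the $n$ buyers with the largest expected payments, and simulate the others by draws from $F$. The result is a dominant-strategy auction that keeps at least a fraction $n/(n+k)$ of the revenue. Hence $1+k/n\ge\mathrm{BRev}/\mathrm{DRev}$. Now use the distribution of Proposition 5.1 or 6.1, as above. ∎

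## 5 The Many-Item Setting

**Proposition 5.1.** For all $n,m\ge2$, some three-point distribution has
$$\mathrm{BRev}/\mathrm{DRev}-1\ge10^{-6}\min\{1,m/n\}.$$

Let a value be $0$, $1$ or $T$ with probabilities $1-\rho-\tau$, $\rho$ and $\tau$, where
$$\rho=\frac1{10(n-1)},\qquad\tau=\frac1{1000\max\{n,m\}},\qquad T=1+\frac\rho{2\tau}.$$
Then
$$m\tau\le0.001,\qquad\tau/\rho\le0.01,\qquad(n-1)(\rho+\tau)\le0.101.$$

Here $\psi(s)=\varphi(V(s))$, where $\varphi(0)=0$, $\varphi(1)=1/2$ and $\varphi(T)=T$. For one buyer's type, let $N$ count the values equal to $T$, and let $B$ count those equal to $1$. Put
$$\Lambda=n\binom m2\frac{\rho\tau}2.$$

### 5.1 Bayesian Implementation

Rank the positive bids on each item as follows:

1. bids of $T$;
2. bids of $1$ by buyers with $N\ge1$;
3. bids of $1$ by buyers with $N=0$.

Give the item to a uniformly random bidder of the best rank present. This way of breaking ties comes from the binary-value auction of Yao [2016].

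Let $z\ge y'\ge y$ be the interim winning probabilities of the three ranks. If exactly one rival bids positively on the item and she has the third rank, then the second rank wins surely and the third wins with probability $1/2$. Therefore
$$y'-y\ge\tfrac12(n-1)\rho(1-\tau)^{m-1}(1-\rho-\tau)^{n-2}\ge0.0449.$$

Interim payments are given by a menu. A buyer chooses the level $y$ for free, or the level $y'$ for a fee of $(y'-y)(T-1)$. She may then buy her level's probability of any item, at price $1$ per unit of probability. She may raise any such probability to $z$, at price $T$ per added unit.

Raising a probability never yields a gain, and it is neutral on an item of value $T$. The level $y'$ is optimal when $N\ge1$, and $y$ is optimal when $N=0$. So the ranking gives every type an optimal menu choice, and the auction is a Bayesian implementation. Its interim utility is
$$u=(T-1)\big(yN+(y'-y)(N-1)^+\big).$$

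The allocation maximizes $\varphi$ on every item. Hence the revenue minus $\mathrm{SRev}$ equals $n\,\mathbb E\big[\sum_j(v^j-\varphi(v^j))x^j-u\big]$, which is
$$n\,\mathbb E\Big[\tfrac B2\big(y+(y'-y)\mathbf 1\{N\ge1\}\big)-u\Big].$$
Since $\rho/2=(T-1)\tau$, the terms multiplied by $y$ cancel. Also,
$$\mathbb E\big[\tfrac B2\mathbf 1\{N\ge1\}\big]=(T-1)\big(m\tau-\Pr[N=1]\big),\qquad\mathbb E(N-1)^+=m\tau-\Pr[N\ge1].$$
Using $\Pr[N\ge2]\ge\binom m2\tau^2(1-m\tau)$, we obtain
$$\mathrm{BRev}-\mathrm{SRev}\ge n(y'-y)(T-1)\Pr[N\ge2]\ge0.044\,\Lambda.\tag{3}$$

### 5.2 Dominant-Strategy Implementation

**Lemma 5.2.** Fix $J\subseteq[m]$. Put $\Phi^j=v^j$ when $v^j\in\{0,T\}$. When $v^j=1$, put
$$\Phi^j=\begin{cases}1-\frac12\mathbf 1\{v^k\ne T\text{ for all }k\in J\text{ with }k<j\},&j\in J,\\[2pt]1-\frac12\mathbf 1\{N=0\}(1+\tau/\rho)^{B-1},&j\notin J.\end{cases}$$
Then $\Phi$ is a virtual value.

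*Proof.* Given $v$, obtain $v'$ by lowering its first $T$ in $J$ to $1$, if there is one. Obtain $v''$ by lowering every $T$ to $1$. By (1),
$$u(v)\ge(v-v')\cdot x(v')+(T-1)\sum_{j\notin J}\mathbf 1\{v^j=T\}\,x^j(v'').$$

The types $v$ whose first $T$ in $J$ is at $j$ correspond bijectively to the types $v'$ with value $1$ at $j$ and no earlier $T$ in $J$. The ratio of their probabilities is $\tau/\rho$.

Now fix $j\notin J$ and a type $v''\in\{0,1\}^m$ with $B$ ones, one of them at $j$. The types with $v^j=T$ that lead to $v''$ have total probability $\Pr[v'']\,(\tau/\rho)(1+\tau/\rho)^{B-1}$.

Take expectations and use $(T-1)\tau/\rho=1/2$. This gives $\mathbb E\,u\ge\mathbb E[(v-\Phi)\cdot x]$. ∎

*Proof of Proposition 5.1.* For buyer $i$, apply Lemma 5.2 to the set $J_i$ of items that some rival values positively. Each item lies in $J_i$ independently, with probability $\varepsilon\le0.101$.

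For every profile and item,
$$\max_i(\Phi_i^j)^+\le\max_i\varphi(v_i^j)+\sum_i\big((\Phi_i^j)^+-\varphi(v_i^j)\big).\tag{4}$$
If at most one buyer values $j$ positively, this is an equality. Otherwise $j\in J_i$ for all $i$, so every summand is nonnegative and (4) follows. We bound the expected summands conditionally on $J_i$.

*Items in $J_i$.* The expected summand is at most $\frac{\rho\tau}2\,|\{k\in J_i:k<j\}|$. Summing over items and buyers, and averaging over $J_i$, gives at most $\varepsilon^2\Lambda$.

*Items outside $J_i$.* We have
$$\mathbb E\big[\mathbf 1\{N=0\}(1+\tau/\rho)^{B-1}\,\big|\,v^j=1\big]=\big(1-\rho-\tau+\rho(1+\tau/\rho)\big)^{m-1}=1.$$
Thus $\mathbb E\,\Phi^j=\mathbb E\,\varphi(v^j)$, and the expected summand is $\mathbb E(-\Phi^j)^+$.

Let $Y=(1+\tau/\rho)^{B'}$ with $B'\sim\mathrm{Bin}(m-1,\rho)$. Then
$$\mathbb E(-\Phi^j)^+\le\rho\,\mathbb E(Y/2-1)^+\le\frac\rho8\,\mathbb E(Y-1)^2.$$
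The first two moments are $\mathbb EY=(1+\tau)^{m-1}$ and $\mathbb EY^2=(1+2\tau+\tau^2/\rho)^{m-1}$. By the mean value theorem,
$$\mathbb E(Y-1)^2=\operatorname{Var}Y+(\mathbb EY-1)^2\le e^{3m\tau}\Big(\frac{(m-1)\tau^2}\rho+(m-1)^2\tau^2\Big).$$
Since $e^{3m\tau}\le2$, these items contribute at most $(\tau/\rho+m\tau)\Lambda$ in total.

Lemma 3.2 and (4) now give
$$\mathrm{DRev}-\mathrm{SRev}\le(\varepsilon^2+\tau/\rho+m\tau)\Lambda\le0.022\,\Lambda.$$
Together with (3), this shows $\mathrm{BRev}-\mathrm{DRev}\ge\Lambda/50$. Finally, $\mathrm{DRev}\le nm\,\mathbb E\,v_1^1\le2nm\rho$. The relative gap is therefore at least $(m-1)\tau/400\ge10^{-6}\min\{1,m/n\}$. ∎

### 5.3 Two Buyers

A finer version of the same argument gives a much larger constant in the limit.

**Proposition 5.3.** Let $n=2$ and $d=0.45$. Use the three-point distribution with $\rho=1/2$, $\tau=1/m$ and $T=1+dm/2$. Then $\liminf_{m\to\infty}\mathrm{BRev}/\mathrm{DRev}>1.013$.

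*Proof.* For $Z\sim\mathrm{Poisson}(\lambda)$, define
$$f(\lambda)=\sum_{k\ge0}\Pr[Z>k]\big(\Pr[Z<k]+\tfrac12\Pr[Z=k]\big).$$
Summing the series gives $f(1)<0.351$ and $f(1/2)>0.203$.

*Bayesian implementation.* Rank bids of $T$ first. Rank bids of $1$ by the bidder's $N$, larger first, and break ties uniformly. Let $y_k$ be the winning probability of a bid of $1$ when $N=k$. It is nondecreasing in $k$.

Use the menu of Section 5.1 with levels $y_k$ and fees $(T-1)\sum_{l<k}(y_k-y_l)$. Level $k$ gives utility $(T-1)\big(\sum_{l<k}y_l+(N-k)y_k\big)$, which is maximized at $k=N$. So the auction is a Bayesian implementation, and each buyer has expected utility $(T-1)\sum_k\Pr[N>k]\,y_k$.

As $m\to\infty$, the count $N$ tends in distribution to $Z\sim\mathrm{Poisson}(1)$, and
$$y_k\to\tfrac12+\tfrac12\big(\Pr[Z<k]+\tfrac12\Pr[Z=k]\big).$$
Since $\Pr[N>k]\le1/(k+1)!$, total utility per item tends to $d(1+f(1))/2$. Welfare per item tends to $3/4+d$. Hence
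$$\liminf\mathrm{BRev}/m\ge\tfrac34+\tfrac d2\big(1-f(1)\big)>0.896.$$

*Dominant-strategy implementation.* Let $J$ be the set of items that the rival values positively. Condition on the set of items that the buyer values positively. Say that $K_1$ of them lie in $J$ and $K_2$ lie outside. The numbers $N_1,N_2$ of values $T$ in the two groups are independent binomials, with success probability $q=\tau/(\rho+\tau)$.

Lower the values $T$ to $1$ one at a time, first in $J$ and then outside, in uniformly random order within each group. Add the inequalities (1) along this path and take expectations.

The path passes from $k+1$ to $k$ high values in group $g$ with probability $\Pr[N_g>k]$. By symmetry, the remaining high items and the item just lowered are then uniformly placed within that group. Put
$$b(K,k)=\frac{(T-1)\Pr[\mathrm{Bin}(K,q)>k]}{(K-k)\Pr[\mathrm{Bin}(K,q)=k]}.$$
We obtain a virtual value that equals $v^j$ when $v^j\in\{0,T\}$. When $v^j=1$, it equals
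$$1-b(K_1,N_1)\quad(j\in J),\qquad1-\frac{\mathbf 1\{N_1=0\}}{(1-q)^{K_1}}\,b(K_2,N_2)\quad(j\notin J).$$

Fix an item and condition on the two values for it. As $m\to\infty$, each $K_g/m$ tends to $1/4$ in probability. The four counts $N_g$ of the two buyers tend to independent copies of $Z\sim\mathrm{Poisson}(1/2)$. Moreover, $b(K_g,k)\to2d\,r(k)$, where $r(k)=\Pr[Z>k]/\Pr[Z=k]$.

The function $r$ is decreasing, and $2d\,e^{1/2}r(0)<1$. So all the limiting virtual values at value $1$ are positive. For an independent copy $Z'$ of $Z$, we have
$$\mathbb E\,r(Z)=\tfrac12,\qquad\mathbb E\,r(\max\{Z,Z'\})=2f(1/2).$$

Split the bound of Lemma 3.2 into three cases: some value is $T$, the values are $0$ and $1$, or both are $1$. Bounded convergence in the last two cases gives
$$\limsup\mathrm{DRev}/m\le d+\tfrac12(1-d)+\tfrac14\big(1-4d\,f(1/2)\big)<0.884.$$
The claim follows, since $0.896/0.884>1.013$. ∎

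## 6 The Many-Buyer Setting

**Proposition 6.1.** If $m\ge2$ and $n\ge10^4m$, some regular distribution has
$$\mathrm{BRev}/\mathrm{DRev}-1\ge10^{-6}\sqrt{m/n}.$$

Set
$$\tau=\frac5n,\qquad Q=\frac1{4\sqrt{nm}},\qquad W=\frac Q\tau=\frac1{20}\sqrt{\frac nm}\ge5,$$
and let $S=20W$, $a=S+1$ and $T=S+W$. Define $F$ by the concave revenue curve
$$R(s)=\begin{cases}Ts,&s\le\tau,\\Ss+Q,&\tau\le s\le Q,\\aQ,&s\ge Q.\end{cases}$$

The function $\psi$ takes the values $T$, $S$ and $0$ on these three intervals. Hence
$$\mathrm{SRev}=mT\big(1-(1-\tau)^n\big)+mS\big((1-\tau)^n-(1-Q)^n\big).\tag{5}$$

The distribution has an atom of mass $\tau$ at $T$. It satisfies $\Pr[v\ge S+w]=Q/w$ for $1\le w\le W$, and $\Pr[v\ge t]=aQ/t$ for $aQ\le t\le a$. In particular,
$$\Pr[v\ge S]\le\Pr[v\ge19W+4]\le\tfrac{20}{19}Q.\tag{6}$$

In this section, put
$$\alpha=(1-\tau)^{n-1}\in[0.006,0.007],\qquad\Lambda=n\binom m2Q^2=\frac{m-1}{32}\ge\frac m{64}.$$

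### 6.1 Bayesian Implementation

Let $\gamma=\alpha/4$ and $z=(1-(1-\tau)^n)/(n\tau)\ge\alpha$. A number $y\in[0,\gamma]$ will be fixed below. The interim menu allows any combination of three purchases:

- probability $y$ of each of any number of items, at price $ya$ each;
- at most one *pair*, which adds probability $\gamma$ on each of two items, at price $\gamma(2S+4)$;
- raising the probability of any item to $z$, at price $T$ per added unit.

The following choice is optimal. Buy $y$ on every item worth at least $a$. Buy the pair on the two best items, breaking ties uniformly, if their values sum to at least $2S+4$. Raise exactly the items worth $T$. These decisions do not depend on $y$.

**Feasibility.** Let $\kappa$ be the probability that a given item is in a buyer's pair and is worth less than $T$ to her. Both items of a purchased pair are worth at least $2S+4-T=19W+4$. By (6),
$$\kappa\le2mQ^2=\frac1{8n}\le Q-\tau.$$
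It follows that $(1-\tau-\kappa)^{n-1}\ge\alpha(1-2n\kappa)\ge2\gamma$. Therefore
$$(1-\tau)^n-(1-\tau-\kappa')^n\ge2\gamma n\kappa'\qquad\text{for }0\le\kappa'\le\kappa.\tag{7}$$

Define $y$ by
$$n(Q-\tau)y=(1-\tau)^n-(1-Q)^n-n\kappa\gamma.\tag{8}$$
By (7), $y\ge0$. Also $y\le\alpha/(5(W-1))\le\gamma$.

We check (2) for one item, treating a buyer's tie-breaking coins as part of her type. The possible positive winning probabilities are $z>y+\gamma\ge\gamma\ge y$.

If $y<c\le z$, the set $\{\pi\ge c\}$ consists of the types with value $T$ and some mass $\kappa'\le\kappa$ of pair holders. The latter have $\pi\le2\gamma$. So (2) follows from (7) and the definition of $z$.

If $c\le y$, the left side of (2) equals $1-(1-Q)^n$ by (8), and $\Pr[\pi\ge c]\ge Q$. So (2) holds again, and the menu is the interim form of a Bayesian implementation.

**Revenue.** Let $P$ be the probability that a buyer purchases the pair. Let $\theta$ be the expected number of items worth $T$ in her pair, counting zero if she buys none. Then $m\kappa=2P-\theta$. Her expected payment is
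$$myaQ+\gamma(2S+4)P+T\big(m\tau(z-y)-\gamma\theta\big).$$
Using $aQ-\tau T=S(Q-\tau)$, together with (5) and (8), the total revenue is
$$\mathrm{SRev}+n\gamma(4P-W\theta).$$

Condition on two given items being worth at least $a$. Since $W\ge3$, their values sum to at least $2S+4$ with probability
$$\frac13+\int_1^3\frac{dw}{w^2(4-w)}=\frac12+\frac{\ln3}8.$$
This is the equal-revenue bundling calculation of Hart and Nisan [2017]. Count only the types with exactly two values at least $a$, and use $mQ\le1/400$. This gives
$$4P\ge\binom m2Q^2(1-mQ)\Big(2+\frac{\ln3}2\Big)\ge2.54\binom m2Q^2.$$
On the other hand, (6) gives
$$W\theta\le W\,m(m-1)\,\tau\cdot\tfrac{20}{19}Q\le2.11\binom m2Q^2.$$
Since $\gamma=\alpha/4$, we conclude that
$$\mathrm{BRev}-\mathrm{SRev}\ge0.1\,\alpha\Lambda.\tag{9}$$

### 6.2 Dominant-Strategy Implementation

*Proof of Proposition 6.1.* For buyer $i$, apply Lemma 3.3 to the set $J_i$ of items that no rival values at $T$. Each item lies in $J_i$ independently, with probability $\alpha$.

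If some buyer values item $j$ at $T$, we use $\max_i\Phi_i^j\le T$. Otherwise $j\in J_i$ for all $i$, and every buyer whose favorite is $j$ has $\Phi_i^j\le S$. In that case,
$$\max_i\Phi_i^j\le S+\sum_i(v_i^j-S)^+\,\mathbf 1\{j\in J_i\text{ and }j\text{ is not }i\text{'s favorite in }J_i\}.$$

For a fixed buyer, these extra terms sum over $j$ to at most
$$\sum_{\{j,k\}\subseteq J_i}\big(\min\{v_i^j,v_i^k\}-S\big)^+.$$
A given pair of distinct items lies in $J_i$ with probability $\alpha^2$, independently of $v_i$. By (6), its term has expectation
$$\int_0^W\Pr[v>S+w]^2\,dw\le\big(\tfrac{20}{19}Q\big)^2+Q^2\le3Q^2.$$

Comparing Lemma 3.2 with (5) yields
$$\mathrm{DRev}-\mathrm{SRev}\le3\alpha^2\Lambda+mS(1-Q)^n.$$
The last term is at most $20mWe^{-5W}\le100e^{-25}m\le0.001\,\alpha\Lambda$. Hence $\mathrm{DRev}-\mathrm{SRev}\le0.022\,\alpha\Lambda$.

With (9), we obtain
$$\mathrm{BRev}-\mathrm{DRev}\ge0.07\,\alpha\Lambda\ge6\cdot10^{-6}m.$$
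The proposition follows, because $\mathrm{DRev}\le mT=1.05\,m\sqrt{n/m}$. ∎

## 7 The Balanced Setting

**Proposition 7.1.** If $n\to\infty$ and $m/n\to\mu\in(0,\infty)$, then $\liminf G_{\rm reg}(n,m)>0$.

Like Derakhshan et al. [2024], we use a truncated equal-revenue distribution and sell an item more cheaply when nobody has the top value.

*Proof.* Fix $\lambda>0$ and take $n>\lambda+1$. Let $T=n/\lambda$, $\tau=1/T$ and $R(s)=\min\{Ts,1\}$. This distribution is regular, with $\Pr[v\ge t]=1/t$ on $[1,T]$. The function $\psi$ equals $T$ below $\tau$ and zero above it. Thus $\mathrm{SRev}=mT(1-(1-\tau)^n)$.

*Bayesian implementation.* Put
$$\ell=\frac n{\lambda+1},\qquad g=T-\ell,\qquad\gamma=(1-1/\ell)^{n-1},\qquad z=\frac{1-(1-\tau)^n}{n\tau}\ge\gamma.$$
A buyer may pay a fee $\gamma g$ for the right to buy probability $\gamma$ of any items, at price $\gamma\ell$ each. With or without the fee, she may raise the probability of any item to $z$, at price $T$ per added unit.

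It is optimal to pay the fee when $\sum_j(v^j-\ell)^+\ge g$, to use the right on all items worth at least $\ell$, and to raise exactly the items worth $T$.

These choices are feasible. Give each item to a uniformly random buyer with value $T$, if there is one. Give it to a fee payer with value in $[\ell,T)$ exactly when all her rivals' values are below $\ell$.

Let $N$ count a buyer's values equal to $T$, and let $B$ count those in $[\ell,T)$. She pays $zTN$, plus $\gamma(g+\ell B-gN)$ if she pays the fee. The first terms sum to $\mathrm{SRev}$ in expectation. Every type with $N\ge1$ pays the fee, and the second term is positive when $N=0$. Since $\ell\Pr[\ell\le v<T]=g\tau$,
$$\mathrm{BRev}-\mathrm{SRev}\ge n\gamma\,\mathbb E\big[(g+\ell B-gN)\mathbf 1\{N\ge1\}\big]=n\gamma g\Pr[N\ge2].$$

*Dominant-strategy implementation.* Use the sets $J_i$ of Section 6.2, and put $\alpha=(1-\tau)^{n-1}$. In Lemma 3.2, the items that somebody values at $T$ contribute at most $\mathrm{SRev}$.

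Condition on nobody valuing item $j$ at $T$, an event of probability at most $\alpha$. For $t>0$, the inequality $\Phi_i^j\ge t$ requires both $v_i^j\ge t$ and another item $k\in J_i$ with $v_i^k\ge t$. This has conditional probability at most $m\alpha/t^2$. So the conditional expectation of $\max_i\Phi_i^j$ is at most
$$\int_0^\infty\min\{1,nm\alpha/t^2\}\,dt=2\sqrt{nm\alpha}.$$
Therefore $\mathrm{DRev}-\mathrm{SRev}\le2m\sqrt{nm}\,\alpha^{3/2}$.

Combining the two bounds gives
$$\liminf\frac{\mathrm{BRev}-\mathrm{DRev}}{n^2}\ge\frac{e^{-\lambda-1}}{\lambda(\lambda+1)}\Pr[\mathrm{Poisson}(\lambda\mu)\ge2]-2\mu^{3/2}e^{-3\lambda/2}.$$
The right side is positive for a sufficiently large fixed $\lambda$. Since $\mathrm{DRev}\le mT=O(n^2)$, the relative gap stays bounded away from zero. ∎

## 8 Missing Proofs

*Proof of Lemma 3.3.* If $J$ is empty, the claim follows from $u\ge0$. Otherwise fix $j\in J$ and all quantiles except $s=s^j$. Item $j$ is the favorite for $s$ in some interval $(0,t)$. Write $x(s)$ for its allocation and $u(s)$ for the buyer's utility. It suffices to show that
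$$\int_0^t(Vx-u)\,ds\le\int_0^t\psi x\,ds.$$

By (1), $x$ is nonincreasing in $s$. For $c\in(0,1)$, let $r_c=\sup\{s<t:x(s)>c\}$, with $r_c=0$ if the set is empty. For any $s=s_0<s_1<\dots<s_L<t$, the inequalities (1) give
$$u(s)\ge\sum_{l=1}^L\big(V(s_{l-1})-V(s_l)\big)x(s_l).$$
Write $x(s_l)=\int_0^1\mathbf 1\{x(s_l)>c\}\,dc$ and refine the partition of $[s,t)$. Left-continuity of $V$ and Fatou's lemma yield
$$u(s)\ge\int_{\{c:\,r_c>s\}}\big(V(s)-V(r_c)\big)\,dc.$$
Consequently,
$$\int_0^t(Vx-u)\,ds\le\int_0^1R(r_c)\,dc\le\int_0^1\!\int_0^{r_c}\psi\,ds\,dc=\int_0^t\psi x\,ds.\qquad∎$$

*Proof of Lemma 4.4(b).* Apply Lemmas 3.2 and 3.3 with $J=[m]$, and fix an item $j$. Let $s_*=\min_is_i^j$. Let $\sigma$ be the smallest $s_i^j$ among buyers whose favorite is not $j$, with $\sigma=\infty$ if there are none.

Let $U$ be independent and uniform on $(0,1)$. For finite $\sigma$, we have $V(\sigma)=R(\sigma)/\sigma\le\mathbb E_U\psi(U\sigma)$. Hence
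$$\mathbb E\max_i\Phi_i^j\le\mathbb E\,\psi(\min\{s_*,U\sigma\}).$$

Fix $t\in(0,1)$. The event $\sigma\le r$ requires a buyer with quantile at most $r$ both on $j$ and on another item. Thus $\Pr[\sigma\le r\mid s_*>t]\le nmr^2$. Integrating gives $\mathbb E[1/\sigma\mid s_*>t]\le2\sqrt{nm}$.

Since $\Pr[s_*\le t]\ge nt(1-t)^n$, it follows that
$$\Pr[U\sigma\le t<s_*]\le2\sqrt{nm}\;t(1-t)^n\le2\sqrt{m/n}\,\Pr[s_*\le t].$$
So the distribution function of $\min\{s_*,U\sigma\}$ is at most $1+2\sqrt{m/n}$ times that of $s_*$. Because $\psi$ is nonnegative and nonincreasing, the expectations of $\psi$ satisfy the same inequality. Summing over the items proves the claim. ∎

*Proof of Lemma 4.4(c).* Put
$$h=V(1/m),\qquad R^*=\max_{s\le1/m}R(s)=\int_0^{1/m}\psi,\qquad w=\frac mn\,\mathbb E\min\{\max_iv_i^1,h\}.$$
Concavity gives $\psi\le V$. It also gives $R(s)\ge(1-s)R^*$ for $s\ge1/m$. Therefore
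$$w\ge mR^*\int_{1/m}^{1/n}\frac{(1-s)^n}s\,ds\ge\frac{mR^*}4\ln\frac mn,$$
and so $h\le mR^*\le\eta w$.

Use Lemma 3.3 with $J=[m]$. At quantiles $s\ge1/m$, we have $\Phi^j\le\min\{v^j,h\}$. An item of quantile $s$ fails to be the favorite with probability at most $ms$. Hence
$$\mathbb E\big[\Phi^j\mathbf 1\{s^j<1/m\}\big]\le R^*+\int_0^{1/m}ms\,V(s)\,ds\le2R^*.$$
By Lemma 3.2, $\mathrm{BRev}\le nw+2nmR^*\le(1+2\eta)nw$.

Now run a second-price auction on each item, with independent random tie-breaking orders drawn in advance. Serve a buyer only if her total surplus from these auctions is at least a fixed fee $c$. In that case charge her $c$ in addition to the second prices. This is a dominant-strategy implementation.

Fix a buyer, and let $\beta^j$ be her highest rival's value for item $j$. Summing over the items that she wins, define
$$X=\sum\big(\min\{v^j,h\}-\min\{\beta^j,h\}\big),\qquad Y=\sum\min\{\beta^j,h\}.$$
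Each is a sum of $m$ independent terms in $[0,h]$, and $\mathbb EX+\mathbb EY=w$. Both variances are therefore at most $hw\le\eta w^2$.

Choose $c=(\mathbb EX-\eta^{1/3}w)^+$. By Chebyshev's inequality, $\Pr[X<c]\le\eta^{1/3}$. The buyer pays at least $(c+Y)\mathbf 1\{X\ge c\}$, whose expectation is at least
$$(c+\mathbb EY)(1-\eta^{1/3})-\sqrt{\operatorname{Var}Y}\ge(1-3\eta^{1/3})w.$$
Thus $\mathrm{DRev}\ge(1-3\eta^{1/3})nw$. ∎

## 9 Future Work

The constants in Theorem 4.1 are far apart, and we have not determined $\sup_{n,m}G(n,m)$. For regular distributions, we have not determined the rate at which the gap vanishes as $m/n\to\infty$. Lemma 4.4(c) gives only $O((\log(m/n))^{-1/3})$.
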